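# Convex penalised likelihood and a sharp threshold for uniform inference in factor analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard large-sample theory of exploratory factor analysis excludes the situations that produce Heywood cases, such as weak or superfluous factors, unidentified loadings and small error variances. We determine when inference about the error variances can be valid uniformly over all of them. Suppose that $p$ items measure at most $q$ factors on $n$ subjects, with $p\to\infty$ and $\limsup p/n<1$. We prove that there are estimators with a fixed normal limit at rate $\sqrt n$, for all but a vanishing fraction of the items and uniformly over the whole parameter space, if and only if $q=o(\sqrt p)$. In that case the error variances can be estimated as efficiently as if the factors were observed. Uniform $\sqrt n$-consistency is possible if and only if $q=O(\sqrt p)$. When $\log n=O(\sqrt p)$, both limits are attained by a new scale-equivariant penalised likelihood estimator, which solves a convex problem, has no Heywood cases and does not require $q$. When $p/n\to0$, they are also attained by maximum likelihood, whether or not Heywood cases occur. The convexity extends to the penalty of Akaike (1987), for which every local maximum is global once enough factors are fitted.

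## 1 Introduction

Exploratory factor analysis splits the variance of each item into a common part and an error variance. Estimating the error variances is the difficult step, because once they are given the loadings follow from an eigendecomposition. Their maximum likelihood (ML) estimates are often zero (Jöreskog, 1967). Such Heywood cases are associated with poorly defined factors, over-extraction, lack of identifiability and true values near the boundary (van Driel, 1978).

Sterzinger, Kosmidis and Moustaki (2025) prove that the penalties of Akaike (1987) and Hirose et al. (2011) rule out Heywood cases. They also prove that softly scaled versions preserve the asymptotic distribution of the ML estimator. That result, like the classical theory (Anderson and Rubin, 1956; Anderson and Amemiya, 1988), concerns a fixed, identified, interior parameter, where Heywood cases eventually stop occurring. It leaves open whether any estimator can be trusted in the situations that make penalisation necessary. It also leaves open whether the penalised maximiser is unique and can be found.

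Theory for large $p$ has relaxed some of the classical conditions. Bai and Li (2012) show that the error variances can be estimated as if the factors were observed. They assume a fixed number of pervasive factors and bounded loadings, and confine the variance estimates to a compact interval. Later work treats weak factors (Choi and Yuan, 2024), over-extraction in principal components analysis (Liao et al., 2026), and heteroscedastic noise with incoherent loadings (Zhang et al., 2022; Yan et al., 2024).

The closest precursor that places no condition on the loadings is Guttman (1956). He showed that the residual variance of an item given all the others approaches its error variance, for almost all items, if $q/p\to0$. The resulting estimator has a bias of order $q/p$, which does not decrease with $n$. The bias is therefore negligible for inference only if $q=o(p/\sqrt n)$, and the variance is inflated by the factor $n/(n-p)$.

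Finding a decomposition with the fewest factors is NP-hard (Tunçel et al., 2022). Convex alternatives based on the trace of the common part (Saunderson et al., 2012; Li and Shkolnik, 2024) depend on the units of measurement, and their recovery guarantees require that no item dominates a factor.

This paper identifies exactly how many factors uniform inference can tolerate. If $q=o(\sqrt p)$, almost all error variances can be estimated with the efficiency available when the factors are observed, with no condition on the loadings or the error variances. Otherwise, no estimator has a fixed normal limit at rate $\sqrt n$ uniformly over the model. The threshold is far below the number of factors that identifiability permits, which is of order $p$. To attain it by convex optimisation, we embed Akaike's penalty in a class for which the profile penalised log-likelihood is concave in the logarithms of the error variances. To our knowledge, both sides of the threshold are new, as is the use of this concavity in factor analysis.

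Section 2 sets out the model and the criteria for uniform inference. Section 3 introduces the penalties, and Section 4 treats existence and uniqueness. Section 5 gives finite-sample and asymptotic guarantees, and Section 6 gives the matching impossibility results. Section 7 concerns the fitted number of factors, and Section 8 concludes. All proofs are in the supplementary material that follows the references.

## 2 Exploratory factor analysis

We observe $n>p$ independent copies of
$$
x=\mu+\Lambda z+\epsilon,\qquad z\sim N(0,I_q),\qquad \epsilon\sim N(0,\Psi), \tag{1}
$$
where $z$ and $\epsilon$ are independent, $1\le q<p$, and $\Psi$ is diagonal with entries $\psi_j>0$. The parameter space $\Theta_q$ contains all such $\theta=(\mu,\Lambda,\Psi)$. The $p\times q$ matrix $\Lambda$ is arbitrary, so $q$ is only an upper bound on the number of factors.

Let $S$ be the sample covariance matrix with divisor $n$. Up to a constant, the profile log-likelihood of $\Sigma=\Lambda\Lambda^\top+\Psi$ is
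$$
\ell(\Sigma;S)=-\frac n2\left\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\right\}.
$$
An ML estimate is any global maximiser over $\Lambda$ and $\psi_j\ge0$ with $\Sigma\succ0$. One exists whenever $S\succ0$, and it is a Heywood case if some $\hat\psi_j=0$.

Our benchmark is the analysis that would be possible if the factors were observed. Regress each item on an intercept and the true factor scores, and let $S^\circ$ be the residual covariance matrix with divisor $n$. Then
$$
S=S^\circ+L^\circ,\qquad L^\circ\succeq0,\qquad \operatorname{rank}L^\circ\le q, \tag{2}
$$
and $nS^\circ$ is Wishart with scale $\Psi$ and $n-q-1$ degrees of freedom. Write $\psi_j^\circ=S^\circ_{jj}$, and let $R$ be the correlation matrix of $S^\circ$. The quantity $\psi_j^\circ$ is the ML estimator with observed factors. If $q=o(\sqrt n)$, then $\sqrt n\log(\psi_j^\circ/\psi_j)$ is asymptotically $N(0,2)$.

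No estimator can work for every item throughout $\Theta_q$, because a factor that loads on one item cannot be distinguished from that item's error. We therefore average over items. For an estimator $\check\psi$ and $v,r>0$, define
$$
\begin{aligned}
d_n(\check\psi;v)&=\sup_{\theta\in\Theta_q}\frac1p\sum_{j=1}^p\sup_x\left|\Pr\nolimits_\theta\left\{\sqrt{n/v}\,\log(\check\psi_j/\psi_j)\le x\right\}-\Phi(x)\right|,\\
m_n(\check\psi;r)&=\sup_{\theta\in\Theta_q}\frac1p\sum_{j=1}^p\Pr\nolimits_\theta\left\{\sqrt n\,|\log(\check\psi_j/\psi_j)|\ge r\right\},
\end{aligned}
$$
where $\Phi$ is the standard normal distribution function and $\log0=-\infty$. We call $\check\psi$ *uniformly asymptotically normal* if $d_n(\check\psi;v)\to0$ for some fixed $v$. We call it *uniformly $\sqrt n$-consistent* if $\lim_{r\to\infty}\limsup_n m_n(\check\psi;r)=0$.

Throughout, $\tau=q/\sqrt p$. Scalar functions act on symmetric matrices through their eigenvalues. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

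## 3 Spectral penalties for handling Heywood cases

Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Psi^{-1}\Sigma$. For a function $\varphi:\mathbb R\to[0,\infty]$, a maximum penalised likelihood (MPL) estimate $(\tilde\Sigma,\tilde\Psi)$ maximises
$$
\ell^*(\Sigma,\Psi)=\ell(\Sigma;S)-\frac n2\sum_{k=1}^p\varphi(\log\sigma_k) \tag{3}
$$
over all $\Sigma\succ0$ and diagonal $\Psi\succ0$, with no rank constraint. The $\sigma_k$ are unchanged by rescaling the items or rotating the factors, so the estimates have the same equivariance properties as ML estimates.

Akaike's penalty $-(\alpha n/2)\operatorname{tr}(\Psi^{-1}\Lambda\Lambda^\top)$, with $\alpha>0$, corresponds to
$$
\varphi(u)=\alpha(e^u-1)\quad(u\ge0),\qquad\varphi(u)=\infty\quad(u<0). \tag{4}
$$
Our main estimator uses the *clipping penalty*, defined for $\rho>0$ by
$$
\varphi(u)=(e^\rho-1)\max(u,0)+(1-e^{-\rho})\max(-u,0). \tag{5}
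$$

Put $g(\lambda)=\lambda e^{-u}$, where $u$ minimises $u+\lambda e^{-u}+\varphi(u)$. Section 4 shows that the MPL estimates are the solutions of
$$
g(T)_{jj}=1\quad(j=1,\dots,p),\qquad T=\tilde\Psi^{-1/2}S\tilde\Psi^{-1/2},\qquad\tilde\Sigma=\tilde\Psi^{1/2}\,T\,g(T)^{-1}\,\tilde\Psi^{1/2}. \tag{6}
$$
For (4) and (5), respectively,
$$
g(\lambda)=\min\left\{\lambda,\tfrac12\left(1+\sqrt{1+4\alpha\lambda}\right)\right\},\qquad g(\lambda)=\min\{e^\rho,\max(\lambda,e^{-\rho})\}.
$$
Thus the clipping estimator rescales the items until the covariance matrix, with its eigenvalues clipped to $[e^{-\rho},e^\rho]$, has unit diagonal.

Unlike (4), penalty (5) allows $\tilde\Sigma-\tilde\Psi$ to have negative eigenvalues. This keeps $g-1$ of order $\rho$ on both sides, which limits the effect that a few poorly determined items can have on the others. Loadings are obtained from the eigenvectors of $T$ with eigenvalues above $e^\rho$. Section 7 gives conditions under which no negative eigenvalue occurs.

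Convex functions of log-eigenvalues are familiar from geodesically convex covariance estimation (Wiesel, 2012; Tyler and Yi, 2020), and eigenvalue clipping appears in Won et al. (2013). Here the matrix $\Psi$ towards which $\Sigma$ is shrunk is itself estimated. Other data-driven diagonal rescalings are studied by Kao and Van Roy (2013), Landa and Kluger (2023) and Landa et al. (2026).

## 4 Existence and uniqueness of maximum penalised likelihood estimates

**Theorem 4.1.** *Assume that $S\succ0$ and that*

*E1) $\varphi$ is convex and lower semicontinuous; and*

*E2) $\varphi(0)=0$, and $\varphi(u)>0$ for $u\ne0$.*

*Then $\max_\Sigma\ell^*(\Sigma,\Psi)$ is concave in $(\log\psi_1,\dots,\log\psi_p)$. MPL estimates exist, and they are exactly the solutions of (6). In addition:*

*i) For Akaike's penalty, the estimate is unique and $\tilde\psi_j\ge\alpha/\{(1+\alpha)(S^{-1})_{jj}\}$. In the usual parameterisation by $\Psi$ and a $p\times q$ matrix $\Lambda$, every local maximiser with $\operatorname{rank}\Lambda<q$ gives this estimate. If $q\ge p/(1+\alpha)$, every local maximiser does.*

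*ii) For the clipping penalty, $\tilde\psi_j\ge(1-e^{-\rho})/(S^{-1})_{jj}$. The estimate is unique unless $e^\rho$ is a ratio of two integers from $\{1,\dots,p\}$. From any starting value, the iteration*
$$
\log\psi_j\leftarrow\log\psi_j+e^{-\rho}\left\{g(\Psi^{-1/2}S\Psi^{-1/2})_{jj}-1\right\}\qquad(j=1,\dots,p)
$$
*converges to an MPL estimate.*

The proof is in Section S1. The lower bounds exclude Heywood cases quantitatively: each estimated error variance is at least a fixed fraction of the residual variance of that item given the others. For the choice $\alpha=1$ in the simulations of Sterzinger et al. (2025), Akaike's penalised likelihood has no spurious local maxima once $q\ge p/2$.

## 5 Asymptotics for maximum penalised likelihood

### 5.1 Comparison with observed factors

The next two results are deterministic. They apply to any decomposition (2) with $S^\circ\succ0$, and assume nothing about $L^\circ$ beyond its sign and rank.

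**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and $\bar\rho>0$. Assume that*

*C1) $S$ has a decomposition (2); and*

*C2) $0<\rho\le\bar\rho$ and $\|\log R\|\le(1-\varepsilon)\rho$.*

*Then, for every MPL estimate with the clipping penalty, there is a set $J$ of items such that*
$$
|J|\le Cq\log(e+1/\rho),\qquad\sum_{j\notin J}\left|\log\frac{\tilde\psi_j}{\psi_j^\circ}\right|\le Cq\rho ,
$$
*and $\operatorname{rank}(\tilde\Sigma-\tilde\Psi)\le q+|J|$. The constant $C$ depends only on $\varepsilon$ and $\bar\rho$.*

The bound is on the total discrepancy over the items outside $J$. With $\rho$ of order $\sqrt{p/n}$, the average discrepancy is of order $\tau/\sqrt n$, which explains the threshold.

There is a companion result for the global maximiser, over the $q$-factor model, of
$$
\ell(\Lambda\Lambda^\top+\Psi;S)-\frac{\alpha n}2\sum_{j=1}^p\frac{S_{jj}}{\psi_j}. \tag{7}
$$
For $\alpha>0$ this is the penalised likelihood of Hirose et al. (2011). For $\alpha=0$ we mean ML, with Heywood cases allowed.

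**Theorem 5.2.** *Assume C1, and that for some $\delta\in(0,1/32]$,*

*C3) $\|R-I\|\le\delta$ and $\alpha\sum_jS_{jj}/\psi_j^\circ\le q\delta^2$.*

*Then, for every global maximiser $(\hat\Lambda,\hat\Psi)$ of (7), there is a set $J$ such that*
$$
|J|\le Cq,\qquad\sum_{j\notin J}\left|\log\frac{\hat\psi_j}{\psi_j^\circ}\right|\le Cq\delta ,
$$
*where $C$ is an absolute constant.*

Both theorems are proved in Section S2. Neither uses normality or independence, so they also apply to weakly correlated errors that satisfy C2 or C3. Theorem 5.2 avoids the logarithm in Theorem 5.1, but it requires $q$ and the global solution of a nonconvex problem.

### 5.2 $\sqrt n$-consistency and asymptotic distribution

For large $p$, the spectrum of $R$ approximately fills the Marchenko–Pastur interval, whose endpoints are $(1\pm\sqrt{p/n})^2$. Any fixed widening of that interval on the logarithmic scale is enough, and we take
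$$
\rho=-2\kappa\log\left(1-\sqrt{p/n}\right),\qquad\kappa>1\text{ fixed}. \tag{8}
$$
This choice involves neither $q$ nor any unknown parameter.

**Theorem 5.3.** *Assume that*

*N1) $p\to\infty$ and $\limsup p/n<1$; and*

*N2) either (a) $\check\psi$ is the clipping estimator with tuning (8), and $q\log(en/p)=o(p)$; or (b) $\check\psi$ is the ML estimator with $q$ factors, and $p/n\to0$.*

*Then there are a constant $C$ and a sequence $\varepsilon_n\to0$ such that, for all $r>0$,*
$$
\sup_{\theta\in\Theta_q}\frac1p\sum_{j=1}^p\Pr\nolimits_\theta\left\{\sqrt n\left|\log\frac{\check\psi_j}{\psi_j^\circ}\right|\ge r\right\}\le\frac{C\tau}r+\varepsilon_n. \tag{9}
$$
*Consequently,*
$$
\lim_{r\to\infty}\limsup_n m_n\{\check\psi;r(1+\tau)\}=0,
$$
*and $d_n(\check\psi;2)\to0$ if $q=o(\sqrt p)$.*

The proof is in Section S3. When $q=o(\sqrt p)$, the side condition in N2(a) holds whenever $\log n=O(\sqrt p)$. When $q=O(\sqrt p)$, it holds whenever $\log n=o(\sqrt p)$, and Section S3 extends the $\sqrt n$-consistency to $\log n=O(\sqrt p)$.

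For $q=o(\sqrt p)$, the intervals $\check\psi_j\exp(\pm1.96\sqrt{2/n})$ therefore have asymptotic coverage $0.95$ for all but a vanishing fraction of the items. This holds for factors of any strength, for unidentified models, and for error variances arbitrarily close to zero. If the items are sampled exchangeably from a domain and the estimator treats them symmetrically, it holds for each prespecified item.

Case (b) shows that Heywood cases do not invalidate ML inference for most of the other items. Its proof also covers the softly penalised estimator of Sterzinger et al. (2025), which is (7) with $\alpha=2\sqrt{2/n^3}$. For that estimator the supremum is restricted to parameter sets on which $p^{-1}\sum_j\Sigma_{jj}/\psi_j=o(\sqrt n)$ uniformly.

## 6 Limits on the number of factors

The following result applies to every estimator, including those that use the value of $q$ and unlimited computation.

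**Theorem 6.1.** *Let $4\le p\le n$, and let $\check\psi$ be any estimator.*

*i) For every $v>0$, $d_n(\check\psi;v)\ge c_v\min(\tau,1)$, where $c_v>0$ depends only on $v$.*

*ii) There is an absolute constant $c>0$ such that, if $\tau\ge1$,*
$$
m_n\left(\check\psi;\ c\max\left\{\sqrt\tau,\ \tau/\log^2p\right\}\right)\ge\frac14 .
$$

Theorems 5.3 and 6.1 together give the main result.

**Theorem 6.2 (Threshold for uniform inference).** *Assume N1.*

*i) A uniformly asymptotically normal estimator exists if and only if $q=o(\sqrt p)$. In that case the variance $v=2$ of the estimator with observed factors is attained.*

*ii) A uniformly $\sqrt n$-consistent estimator exists if and only if $q=O(\sqrt p)$.*

Both theorems are proved in Section S4. Above the threshold, Theorem 6.1(ii) shows that the rate $q/\sqrt{np}$ of Theorem 5.3 is optimal up to a factor $\log^2p$.

The obstruction persists in identified models. If $p\ge2q+1$, loadings that satisfy the identifiability condition of Anderson and Rubin (1956) are dense. The distribution of the data is continuous in $\Lambda$ in total variation, so restricting $\Theta_q$ to those loadings changes neither $d_n$ nor $m_n$.

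The difficulty comes from many minor factors, as in the simulation model of Tucker et al. (1969). A factor just too weak to be detected contributes about $(np)^{-1/2}$ to each communality. About $\sqrt p$ such factors move the error variances by one standard error.

## 7 Proper solutions and selection of the number of factors

When no item dominates the factors, the clipping estimate is an ordinary factor model and there are no exceptional items. Let $h_j$ be the $j$th diagonal entry of the orthogonal projection onto the column space of $\Psi^{-1/2}\Lambda$.

**Theorem 7.1.** *There is an absolute constant $\eta\in(0,1/2)$ with the following property. Let $\Sigma=\Lambda\Lambda^\top+\Psi$ and $0<\rho\le1$, and assume that*

*P1) $\max_jh_j\le\eta^2$; and*

*P2) $\|\log(\Sigma^{-1/2}S\Sigma^{-1/2})\|\le\eta\rho$.*

*Then every MPL estimate with the clipping penalty satisfies $\max_j|\log(\tilde\psi_j/\psi_j)|\le\rho/2$ and $\tilde\Sigma-\tilde\Psi\succeq0$. The rank of $\tilde\Sigma-\tilde\Psi$ is at most $\operatorname{rank}\Lambda$, and at least the number of eigenvalues of $\Lambda^\top\Psi^{-1}\Lambda$ that exceed $e^{2\rho}-1$.*

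The proof is in Section S5. Suppose that $p\to\infty$, $p/n\to0$ and $\kappa>1/\eta$ in (8). Then P2 holds with probability tending to one. Under P1, the estimator then selects the true number of factors whenever the weakest has strength above a constant multiple of $\sqrt{p/n}$.

## 8 Concluding remarks

Identifiability, factor strength and distance from the boundary are not needed for efficient inference about almost all error variances. The only requirement is that the number of factors is small relative to the square root of the number of items, and no method can weaken it. Convex optimisation is enough to reach this limit unless the sample size is exponentially large in $\sqrt p$.

The distributional results require $p\to\infty$ and do not say which items are exceptional. They complement the fixed-$p$ theory of soft penalisation: the clipping penalty has order $\sqrt{np}$, and we do not claim that it preserves the ML distribution for fixed $p$. Open questions include uniform inference for the loadings, the case $p\ge n$, and the factor $\log^2p$ between the upper and lower rates above the threshold.

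# Supplementary material: proofs

Standard facts on eigenvalue interlacing, singular values and derivatives of matrix functions are taken from Bhatia (1997). For a subspace $V$, $P_V$ is the orthogonal projection onto $V$. For a set $A$ of items, $P_A$ is the projection onto the coordinate subspace $\mathbb R^A$.

## S1 Existence and uniqueness

Define
$$
H(x)=\min_u\{e^{x-u}-(x-u)-1+\varphi(u)\}.
$$
Under E1 and E2, the minimiser $u(x)$ exists and is unique. As an infimal convolution with a differentiable convex function, $H$ is convex and continuously differentiable, with $H'(x)=g(e^x)-1$. It is nonnegative and vanishes only at zero, so $H(x)\to\infty$ as $|x|\to\infty$.

For $t\in\mathbb R^p$, put $D=\operatorname{diag}(e^{t_j})$ and $T=D^{1/2}SD^{1/2}$. Let $T$ have eigenvalues $e^{x_k}$ and orthonormal eigenvectors $v_k$, and set $F_S(t)=\sum_kH(x_k)$.

**Lemma A1.** *For any convex, continuously differentiable $H$, the function $F_S$ is convex, with $\partial F_S/\partial t_j=H'(\log T)_{jj}$. If $H$ is twice continuously differentiable, the second derivative of $F_S$ in the direction given by a diagonal matrix $E$ is*
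$$
\sum_{k,l}\frac{H'(x_k)-H'(x_l)}{2\tanh\{(x_k-x_l)/2\}}\,(v_k^\top Ev_l)^2, \tag{S1}
$$
*where the ratio is $H''(x_k)$ when $x_k=x_l$.*

*Proof.* The derivative of $T$ in the direction $E$ is $(ET+TE)/2$. Hence that of $F_S$ is $\operatorname{tr}\{EH'(\log T)\}$. Differentiating again with the Daleckii–Krein formula gives (S1), which is nonnegative. Convexity for general $H$ follows by mollifying $H$. ∎

**Proof of Theorem 4.1.** Take $t_j=-\log\psi_j$, and let $\Omega=\Psi^{-1/2}\Sigma\Psi^{-1/2}$ have eigenvalues $e^{u_k}$. Up to a constant, $-2\ell^*/n$ equals
$$
\operatorname{tr}(\Omega^{-1}T)-\log\det(\Omega^{-1}T)-p+\sum_k\varphi(u_k).
$$
Order both spectra decreasingly. Then $\operatorname{tr}(\Omega^{-1}T)\ge\sum_ke^{x_k-u_k}$, with equality only if the matrices have a common eigenbasis in that order (Theobald, 1975). So the minimum over $\Omega$ is $F_S(t)$, attained only at $\Omega=Tg(T)^{-1}$.

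The ordered $x_k$ are within $\|\log S\|$ of the ordered $t_j$, so $F_S$ is coercive. Lemma A1 now gives concavity, existence and the characterisation (6).

*Lower bounds.* Let $b=1+\alpha$ for (4) and $b=e^\rho$ for (5). Then $g(\lambda)\ge\min(\lambda,b)$, so $Z=g(T)$ satisfies $Z^{-1}\preceq T^{-1}+I/b$. Since $Z\succ0$ and $Z_{jj}=1$,
$$
1\le(Z^{-1})_{jj}\le\tilde\psi_j(S^{-1})_{jj}+1/b .
$$

*Uniqueness.* Write $H=H_0+H_1$, with both terms convex and $H_0$ twice continuously differentiable. We can arrange that $H_0''>0$ on $\mathbb R$ for (4), and on $(-\rho,\rho)$ for (5). Along a segment of minimisers with direction $E$, both corresponding parts of $F_S$ are affine, so (S1) vanishes for $H_0$. For (4), this forces $E=0$.

For (5), it forces $Ev_k=0$ when $|x_k|<\rho$, and $v_k^\top Ev_l=0$ when $x_k\ge\rho$ and $x_l\le-\rho$. The range of $E$ is therefore a coordinate subspace, invariant under $Z$, on which $Z$ has only the eigenvalues $e^\rho$ and $e^{-\rho}$. Let their multiplicities be $m_+$ and $m_-$. As $Z$ has unit diagonal, $m_+(e^\rho-1)=m_-(1-e^{-\rho})$, that is, $m_-=e^\rho m_+$. The condition on $e^\rho$ gives $E=0$.

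*The iteration.* For (5), with $\lambda=e^{x_k}>\lambda'=e^{x_l}$, the ratio in (S1) is
$$
\frac{\{g(\lambda)-g(\lambda')\}(\lambda+\lambda')}{2(\lambda-\lambda')}\le b .
$$
To see this, note that it is zero if $\lambda'\ge b$, and otherwise $g(\lambda)-g(\lambda')\le\min(\lambda,b)-\lambda'$. Mollification preserves the bound, so $\nabla F_S$ is $b$-Lipschitz. The iteration is gradient descent with step $1/b$, which converges to a minimiser of such a convex function.

*Local maximisers.* Parameterise Akaike's criterion by $\Psi$ and $B=\Psi^{-1/2}\Lambda$, so that $\Omega=I+BB^\top$. Stationarity gives
$$
\Gamma B=0,\qquad(\Omega^{-1}T)_{jj}=1,\qquad\text{where }\Gamma=\Omega^{-1}-\Omega^{-1}T\Omega^{-1}+\alpha I .
$$
It follows that $T=\Omega+\alpha\Omega^2-\Gamma$, which commutes with $\Omega$. The matrix $\Omega^{-1}T$ is positive definite, has trace $p$, and exceeds $1+\alpha$ on the range of $B$. Hence $\operatorname{rank}B<p/(1+\alpha)$.

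If $\operatorname{rank}B<q$, a small change in $B$ can add any small positive semidefinite rank-one matrix to $BB^\top$. Local optimality then gives $\Gamma\succeq0$. So $T\preceq(1+\alpha)I$ on $\ker B^\top$, and $T=\Omega+\alpha\Omega^2$ on the range of $B$. Thus $\Omega^{-1}T=g(T)$, and (6) holds. ∎

## S2 Comparison with observed factors

**Proof of Theorem 5.1.** Constants $c,C>0$ depend only on $\varepsilon$ and $\bar\rho$. Put
$$
\delta=(1-\varepsilon)\rho,\qquad t_j=\log(\psi_j^\circ/\tilde\psi_j),\qquad D=\operatorname{diag}(e^{t_j}),\qquad T^\circ=D^{1/2}RD^{1/2}.
$$
The matrix in (6) is $T=T^\circ+L$, where $L\succeq0$ has rank at most $q$. Also, $e^{-\delta}D\preceq T^\circ\preceq e^\delta D$, and $Z=g(T)$ has unit diagonal. Let $T$ have eigenvalues $e^{x_k}$ and eigenvectors $v_k$.

For a set $A$ of items, let $V_A=\mathbb R^A\cap\ker L$, which has codimension at most $q$ in $\mathbb R^A$. For a unit vector $u$, let $\pi_u$ be the probability measure with mass $(u^\top v_k)^2$ at $x_k$. If $u\in V_A$, then
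$$
\int e^x\,d\pi_u=u^\top T^\circ u,\qquad\int e^{-x}\,d\pi_u\le u^\top(T^\circ)^{-1}u. \tag{S2}
$$
The right-hand sides involve only the $t_j$ with $j\in A$. Suppose that $|t_j-s|\le w$ on $A$, and replace the other $t_j$ by $s$. The log-eigenvalues of $T^\circ$ then lie within $w+\delta$ of $s$. Therefore
$$
\int\{\cosh(x-s)-1\}\,d\pi_u\le\cosh(w+\delta)-1. \tag{S3}
$$

*Step 1: there are $O(q)$ large errors at each scale.* The function $g(e^x)-1$ is at least $c\rho$ for $x\ge\rho$, at most $-c\rho$ for $x\le-\rho$, and bounded by $C\rho$ in absolute value. Fix $\eta\in(0,1/4)$ so small that $\pi_u([\rho,\infty))\ge1-16\eta^2$ implies $u^\top(Z-I)u\ge c\rho/2$, and similarly with the signs reversed.

Suppose that one of these two mass conditions holds for every unit vector $u\in V_A$. The compression of $Z-I$ to $\mathbb R^A$ has trace zero. Splitting this trace between $V_A$ and its orthogonal complement in $\mathbb R^A$ gives $(|A|-q)c\rho/2\le Cq\rho$. Hence $|A|\le Cq$.

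This applies to $A=\{j:|t_j-s|\le\eta|s|\}$ for any $s$ with $|s|\ge\rho/\eta$, because (S3) gives
$$
\pi_u\{|x-s|>|s|/2\}\le\frac{\cosh(2\eta s)-1}{\cosh(s/2)-1}\le16\eta^2 .
$$
By (S2) and Markov's inequality, it also applies to $\{j:t_j\ge s_0\}$ and $\{j:t_j\le-s_0\}$, where $s_0=2\bar\rho-\log(16\eta^2)$.

Let $B=\{j:|t_j|>\rho/\eta\}$. Taking $s=\pm(1+\eta)^k\rho/\eta$ for $k=0,1,\dots$ gives
$$
|B|\le Cq\log(e+1/\rho),\qquad\#\{j\in B:|t_j|\le s\}\le Cq\log(es/\rho)\quad(s\ge\rho). \tag{S4}
$$
Summing over dyadic ranges, and using $\rho\log(e+1/\rho)\le C$, we obtain
$$
\rho\sum_{j\in B}(1+1/|t_j|)\le Cq. \tag{S5}
$$

*Step 2: there are $O(q)$ moderate errors.* Let $A$ be the complement of $B$, and let $\iota:\mathbb R^A\to\mathbb R^p$ be the inclusion. We show that $t_A$ nearly solves the estimating equation for $R_{AA}$. There is nothing to prove if $A$ is empty.

The function $y(\lambda)=(\lambda-1)/(\lambda+1)$ is operator monotone, and $y(e^x)=\tanh(x/2)$. Put
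$$
Y=y(T),\qquad Y^\circ=y(T^\circ),\qquad\Delta=y(D),\qquad N=Y^\circ-\Delta,\qquad Y_A=\iota^\top Y^\circ\iota .
$$
Then $\operatorname{rank}(Y-Y^\circ)\le q$, $\|N\|\le\delta/2$ and $\|Y_A\|\le C\rho$.

Let $W=\rho(Y-\mathrm i\rho I)^{-1}$, and define $W^\circ$ and $W_\Delta$ in the same way from $Y^\circ$ and $\Delta$. All three have norm at most one. The difference $W-W^\circ$ has rank at most $q$, and $W^\circ=(I-W^\circ N/\rho)W_\Delta$. Hence, by (S5),
$$
\|WP_B\|_F\le2\sqrt q+2\Big(\sum_{j\in B}\frac{\rho^2}{\Delta_{jj}^2+\rho^2}\Big)^{1/2}\le C\sqrt q .
$$

Now
$$
W(Y\iota-\iota Y_A)=W(Y-Y^\circ)\iota+WP_BN\iota .
$$
The left-hand side and the last term have operator norm at most $C\rho$. So does the remaining term, whose rank is at most $q$. It follows that $\|W(Y\iota-\iota Y_A)\|_F\le C\rho\sqrt q$.

The function $G=g\circ y^{-1}$ is $C$-Lipschitz on $(-1,1)$, and its range has length at most $C\rho$. For an eigenvalue $a$ of $Y$ and an eigenvalue $a'$ of $Y_A$, we have $|a'|\le C\rho$, and so
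$$
|G(a)-G(a')|\le C\min(|a-a'|,\rho)\le\frac{C\rho\,|a-a'|}{|a-\mathrm i\rho|}.
$$
Comparing entries in the eigenbases of $Y$ and $Y_A$ gives
$$
\|Z\iota-\iota G(Y_A)\|_F\le C\|W(Y\iota-\iota Y_A)\|_F\le C\rho\sqrt q. \tag{S6}
$$

By block inversion, $Y_A=y(T^\circ_{AA}-M)$, where
$$
0\preceq M=T^\circ_{AB}(I+T^\circ_{BB})^{-1}T^\circ_{BA}\preceq D_{AA}^{1/2}R_{AB}R_{BB}^{-1}R_{BA}D_{AA}^{1/2}.
$$
Since $\|R_{AB}\|\le C\rho$, we have $\|M\|_F\le C\rho^2\sqrt{|B|}\le C\rho\sqrt q$. Clipping is 1-Lipschitz in the Frobenius norm, and $G(Y_A)=g(T^\circ_{AA}-M)$. Together with (S6), $Z_{jj}=1$ and Lemma A1, this gives
$$
\|\nabla F_{R_{AA}}(t_A)\|_2=\Big[\sum_{j\in A}\{g(T^\circ_{AA})_{jj}-1\}^2\Big]^{1/2}\le C\rho\sqrt q .
$$

At the point $\varepsilon\eta t_A$, all coordinates are at most $\varepsilon\rho$ in absolute value. No eigenvalue is clipped there, and the gradient has entries $e^{\varepsilon\eta t_j}-1$. By convexity,
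$$
t_A^\top\nabla F_{R_{AA}}(t_A)\ge\sum_{j\in A}t_j(e^{\varepsilon\eta t_j}-1)\ge c\|t_A\|_2^2 .
$$
So $\|t_A\|_2^2\le Cq\rho^2$. The set $J=\{j:|t_j|>\varepsilon\rho\}$ therefore has at most $Cq$ elements outside $B$, and (S4) holds with $J$ in place of $B$.

*Step 3: the small errors have total size $O(q\rho)$.* Let $O=\{k:|x_k|>\rho\}$, so that $|O|=\operatorname{rank}(\tilde\Sigma-\tilde\Psi)$. In decreasing order, interlacing gives $x_k\ge t_{(k)}-\delta$ and, for $k>q$, $x_k\le t_{(k-q)}+\delta$. Hence $|O|\le q+|J|$ and, for $s\ge\rho$,
$$
\#\{k:|x_k|>s\}\ge\#\{j:|t_j|>s+\delta\}-q .
$$
Subtracting,
$$
\#\{k\in O:|x_k|\le s\}\le2q+\#\{j\in J:|t_j|\le s+\delta\}\le Cq\log(es/\rho).
$$
As for (S5), it follows that $\rho\sum_{k\in O}(1+1/|x_k|)\le Cq$.

Let $V=V_{J^c}$. Apply (S3) with $s=0$, $w=\varepsilon\rho$ and $u$ proportional to $P_Vv_k$. This gives $\|P_Vv_k\|^2\le C\rho^2/(\cosh x_k-1)$. Also,
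$$
\frac{|e^x-g(e^x)|}{\cosh x-1}\le\frac{|e^x-1|}{\cosh x-1}\le2\left(1+\frac1{|x|}\right).
$$
Therefore
$$
\|P_V(T-Z)P_V\|_1\le\sum_{k\in O}|e^{x_k}-g(e^{x_k})|\,\|P_Vv_k\|^2\le Cq\rho .
$$

Finally, $P_{J^c}(T^\circ-Z)P_{J^c}$ has norm at most $e^\rho-e^{-\rho}$. It differs from $P_V(T^\circ-Z)P_V=P_V(T-Z)P_V$ by a matrix of rank at most $2q$ and norm at most $C\rho$. Its trace norm is therefore at most $Cq\rho$. Its diagonal entries on $J^c$ are $e^{t_j}-1$, so
$$
\sum_{j\notin J}|t_j|\le C\sum_{j\notin J}|e^{t_j}-1|\le Cq\rho .\qquad∎
$$

**Proof of Theorem 5.2.** By equivariance, assume that every $\psi_j^\circ=1$. Put
$$
N=R-I,\qquad\Sigma^\circ=I+L^\circ,\qquad\hat\Sigma=\hat\Lambda\hat\Lambda^\top+\hat\Psi,\qquad K=\hat\Sigma^{-1},\qquad U=K-(\Sigma^\circ)^{-1}.
$$
Then $S=\Sigma^\circ+N$, and $N$ has zero diagonal. Let $\xi_k$ be the eigenvalues of $\Xi=(\Sigma^\circ)^{1/2}U(\Sigma^\circ)^{1/2}$. Write $\|\cdot\|_{(2q)}$ for the sum of the $\min(2q,p)$ largest singular values.

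The matrix $\Sigma^\circ$ belongs to the $q$-factor model. Comparing (7) at the two points and using C3 gives
$$
\sum_k\{\xi_k-\log(1+\xi_k)\}\le|\operatorname{tr}(UN)|+q\delta^2. \tag{S7}
$$

For any split of the items into sets $A$ and $B$, the blocks $\hat\Sigma_{AB}$ and $\Sigma^\circ_{AB}$ have rank at most $q$. The same is true of their inverses, because $K_{AB}=-\hat\Sigma_{AA}^{-1}\hat\Sigma_{AB}K_{BB}$, and similarly for $\Sigma^\circ$. So $\operatorname{rank}U_{AB}\le2q$. The standard decoupling identity for a uniformly random split, together with $\Sigma^\circ\succeq I$, gives
$$
|\operatorname{tr}(UN)|=4\,|\mathrm E\operatorname{tr}(U_{AB}N_{BA})|\le4\delta\|U\|_{(2q)}\le4\delta\|\Xi\|_{(2q)} .
$$

Let $\chi(\xi)=\min(\xi^2,|\xi|)$. Then $\xi-\log(1+\xi)\ge\chi(\xi)/4$ and $4\delta|\xi|\le\chi(\xi)/8+32\delta^2$. So (S7) yields $\sum_k\chi(\xi_k)\le520q\delta^2$. In particular,
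$$
\#\{k:|\xi_k|>\delta\}\le Cq,\qquad\|\Xi\|_{(2q)}\le Cq\delta. \tag{S8}
$$

On a subspace of codimension at most $Cq$, the ratio $u^\top\hat\Sigma u/u^\top\Sigma^\circ u$ is thus within $2\delta$ of one. On its intersection with $\ker L^\circ\cap\ker\hat\Lambda^\top$, the ratio equals $u^\top\hat\Psi u/u^\top u$. That intersection contains no nonzero vector supported on $\{j:\hat\psi_j>1+2\delta\}$, and none supported on $\{j:\hat\psi_j<1-2\delta\}$. Hence $J=\{j:|\hat\psi_j-1|>2\delta\}$ has at most $Cq$ elements.

Put $M=K(S-\hat\Sigma)K$. Stationarity gives $M\hat\Lambda=0$ and, for $j\notin J$, $\hat\psi_j^2M_{jj}=-\alpha S_{jj}$. Therefore $S-\hat\Sigma=\hat\Psi M\hat\Psi$, and
$$
L^\circ-\hat\Lambda\hat\Lambda^\top=\hat\Psi M\hat\Psi-N+(\hat\Psi-I). \tag{S9}
$$
Since $\|K^{1/2}\hat\Psi^{1/2}\|\le1$ and $\hat\psi_j\le2$ outside $J$,
$$
\|P_{J^c}\hat\Psi M\hat\Psi P_{J^c}\|_{(2q)}\le2\|K^{1/2}SK^{1/2}-I\|_{(2q)}\le2\|\Xi\|_{(2q)}+2\delta\|K\|_{(2q)}\le Cq\delta .
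$$
The last step uses $\|K\|_{(2q)}\le2q+\|\Xi\|_{(2q)}$ and (S8).

The compression of (S9) to $J^c$ has rank at most $2q$, so its trace norm is at most $Cq\delta$. Its diagonal entries are $\hat\psi_j-1-\alpha S_{jj}$. By C3, $\sum_{j\notin J}|\hat\psi_j-1|\le Cq\delta$. The result follows because $|\log\hat\psi_j|\le2|\hat\psi_j-1|$ outside $J$. ∎

## S3 $\sqrt n$-consistency and asymptotic distribution

**Proof of Theorem 5.3.** For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $m=n-q-1$ and $u=p^{1/4}$, and note that $m/n\to1$ under N2. Apply the bound to the $m\times p$ matrix that generates $n\Psi^{-1/2}S^\circ\Psi^{-1/2}$, and to each of its columns. With probability at least $1-2(p+1)e^{-\sqrt p/2}$,
$$
\begin{aligned}
\|\log R\|&\le-2\log\Big(1-\frac{\sqrt p+u}{\sqrt m}\Big)-2\log\Big(1-\frac{1+u}{\sqrt m}\Big)\\
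&=-\{2+o(1)\}\log\left(1-\sqrt{p/n}\right),
\end{aligned}
$$
and $\min_j\psi_j^\circ/\psi_j\ge1/2$ for large $n$. The probability does not depend on $\theta$.

In case (a), Theorem 5.1 applies on this event with $\varepsilon=(1-1/\kappa)/2$, and $\rho$ is of order $\sqrt{p/n}$. In case (b), Theorem 5.2 applies with $\delta=3\sqrt{p/n}$. For the softly penalised estimator, the second part of C3 follows from Markov's inequality on the stated parameter sets.

In each case $|J|=o(p)$ and $\sum_{j\notin J}|\log(\check\psi_j/\psi_j^\circ)|\le Cq\sqrt{p/n}$. So at most $|J|+Cp\tau/r$ items satisfy the event in (9), which proves (9).

The ratio $\psi_j^\circ/\psi_j$ is distributed as $\chi^2_m/n$. Hence $\sqrt n\log(\psi_j^\circ/\psi_j)$ is the sum of a variable converging in distribution to $N(0,2)$ and the constant $\sqrt n\log(m/n)=O(\tau)$. This and (9) give the claim about $m_n$. If $\tau\to0$, taking $r=\sqrt\tau$ in (9) gives the claim about $d_n$. ∎

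**The case $q=O(\sqrt p)$ and $\log n=O(\sqrt p)$.** Here $q\log(en/p)$ may be of order $p$, so Theorem 5.1 need not make $J$ a vanishing fraction of the items. The argument above therefore covers the clipping estimator only along sequences with $q\log(en/p)=o(p)$. Along any subsequence where $q\log(en/p)/p$ stays away from zero, $p/n\to0$, and case (b) gives uniform $\sqrt n$-consistency. Thus, at this one boundary, where $q$ and $\log n$ are both of exact order $\sqrt p$, the $\sqrt n$-consistency limit is proved for ML rather than for the convex estimator.

## S4 Lower bounds

The proof changes the prior on one factor at a time, conditionally on all the other loadings. Each step uses the second-moment calculation for spiked covariance models (see Perry et al., 2018). The last part uses moment-matching priors (Lepski et al., 1999; Cai and Low, 2011), which Thépaut and Verzelen (2024) applied to Schatten norms.

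For $a\in\mathbb C^p$, let $A(a)=aa^\top-\operatorname{diag}(a_1^2,\dots,a_p^2)$.

**Lemma A2.** *There is an absolute constant $c_0\in(0,1/64)$ with the following property. Let $p\le n$ and $0\prec K\preceq2I$, and fix $j$. Let $w,w'$ be independent vectors with independent entries, each either identically zero or uniform on $\{\pm p^{-1/2}\}$. Put $a=w+\sigma e_j/\sqrt p$ and $a'=w'+\sigma'e_j/\sqrt p$. Then*
$$
\mathcal G(\zeta,\sigma,\sigma')=\mathrm E\det\{I-\zeta KA(a)KA(a')\}^{-n/2}
$$
*is analytic and bounded in modulus by $2$ for $|\zeta|\le\zeta_0=c_0p/n$ and $|\sigma|,|\sigma'|\le p^{1/4}$. Its expansion in $\zeta$ has constant term one and no linear term.*

*Proof.* Let $M=KA(a)KA(a')$. We have $\|a\|\le2$, $|a_j|^2\le4/\sqrt p$, and $|a_l|^2\le1/p$ for $l\ne j$. In particular, $\|\operatorname{diag}(a_l^2)\|_F^2\le17/p$. The same bounds hold for $a'$. Expanding $M$ gives $\|M\|\le C$ and
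$$
|\operatorname{tr}M|+\|M\|_F^2\le C\left\{|a^\top Ka'|^2+\frac{|(Ka)_j|^2+|(Ka')_j|^2}{\sqrt p}+\frac1p\right\}\le\frac{CQ}p,
$$
where
$$
Q=1+p\{(w^\top Kw')^2+(Kw)_j^2+(Kw')_j^2\}.
$$
For small $c_0$, the power series of the logarithm converges, and
$$
\frac n2|\log\det(I-\zeta M)|\le\frac n2|\zeta|\left(|\operatorname{tr}M|+\|M\|_F^2\right)\le Cc_0Q .
$$

Each of $\sqrt p(Kw)_j$, $\sqrt p(Kw')_j$ and, given $w'$, $\sqrt p\,w^\top Kw'$ is a sum of independent random signs whose squared coefficients total at most four. Such a sum $X$ satisfies $\mathrm Ee^{sX^2}\le(1-8s)^{-1/2}$ for $0\le s<1/8$. Hölder's inequality gives $\mathrm Ee^{Cc_0Q}\le2$ for small $c_0$.

The expectation is a finite sum, so $\mathcal G$ is analytic. The coefficient of $\zeta$ is $(n/2)\mathrm E\operatorname{tr}M$, which vanishes because $\mathrm EA(a)=0$. ∎

**Proof of Theorem 6.1.** All priors have $\mu=0$ and
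$$
\Sigma=I+\sum_{k=1}^q\beta_kA(a_k),\qquad0\le\beta_k\le\sqrt{\zeta_0},
$$
where the pairs $(\beta_k,a_k)$ are independent and the entries of $a_k$ lie in $\{0,\pm p^{-1/2}\}$. This is a $q$-factor model, with loading vectors $\sqrt{\beta_k}\,a_k$ and error variances $\psi_j=1-\sum_k\beta_ka_{kj}^2\ge1/2$.

Condition on all terms except the $k$th, and let $\Sigma'$ be the sum of $I$ and those terms. Then $K=(\Sigma')^{-1}\preceq2I$. Let $\mathcal L_{\beta,a}$ be the likelihood ratio of $n$ observations from $N\{0,\Sigma'+\beta A(a)\}$ against $N(0,\Sigma')$. Gaussian integration gives
$$
\mathrm E_{\Sigma'}(\mathcal L_{\beta,a}\mathcal L_{\beta',a'})=\det\{I-\beta\beta'KA(a)KA(a')\}^{-n/2}. \tag{S10}
$$
The total variation distance between two mixtures over $(\beta,a)$ is at most half the $L^2$ distance between their likelihood ratios. A bound that is uniform in $\Sigma'$ also holds unconditionally.

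*First construction.* Let every $\beta_k$ equal $\beta=\gamma\sqrt{\zeta_0}$, where $0<\gamma\le1$. For $\omega\in\{0,1\}^p$, let $a_{kj}=\pm\omega_j/\sqrt p$ with independent uniform signs. Let $\mathbb P_\omega$ be the marginal distribution of the data. Then $\psi_j=1-\omega_jq\beta/p$. The two possible values of $\log\psi_j$ differ by $\Delta$, where
$$
\sqrt n\,\Delta\ge\sqrt n\,q\beta/p=\sqrt{c_0}\,\gamma\tau. \tag{S11}
$$

Suppose that $\omega$ and $\omega'$ differ only at $j$, and switch on the $j$th loading one factor at a time. By (S10), the squared $L^2$ distance at each step is $\mathcal H(\beta^2)$, where
$$
\mathcal H(\zeta)=\iint\mathcal G(\zeta,\sigma,\sigma')\,d\nu(\sigma)\,d\nu(\sigma').
$$
Here $w_j=w_j'=0$, and the signed measure $\nu$ has mass $1/2$ at each of $\pm1$ and mass $-1$ at zero.

This measure annihilates constants and odd powers, and integrates positive even powers to one. Cauchy's estimates and Lemma A2 therefore give
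$$
|\mathcal H(\zeta)|\le2\sum_{i,i'\ge1}p^{-(i+i')/2}\le8/p\qquad(|\zeta|\le\zeta_0).
$$
The function $\mathcal H$ vanishes to second order at zero, so the Schwarz lemma gives $\mathcal H(\beta^2)\le8\gamma^4/p$. Adding the $q$ steps,
$$
\operatorname{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le2\gamma^2\tau. \tag{S12}
$$

*Part i).* By using only $\min(q,\lfloor\sqrt p\rfloor)$ factors, we may assume that $\tau\le1$, at the cost of a factor of two in $c_v$. The normal approximation assigns the event $\{\check\psi_j\le1\}$ probability $1/2$ when $\omega_j=0$, and probability $\Phi(\Delta\sqrt{n/v})$ when $\omega_j=1$. Averaging over $j$ and over uniform $\omega$, (S11) and (S12) give
$$
2d_n(\check\psi;v)\ge\Phi\left(\gamma\tau\sqrt{c_0/v}\right)-\tfrac12-2\gamma^2\tau .
$$
Since $\Phi(x)-1/2\ge x/3$ on $[0,1]$, a small $\gamma$ depending only on $v$ proves the claim.

*Part ii), first bound.* Take $\gamma^2=1/(4\tau)$, so that (S12) is at most $1/2$. An error below $\Delta/2$ in $\log\psi_j$ determines $\omega_j$. The probabilities of an error of at least $\Delta/2$ under $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ therefore sum to at least $1/2$. Averaging over $j$ and $\omega$ gives $m_n(\check\psi;\sqrt{c_0\tau}/4)\ge1/4$.

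*Part ii), second bound.* Let $d=\lceil\log_2(4p)\rceil$ and $\bar\beta=\sqrt{\zeta_0}/2$. Markov's polynomial inequality gives $|P'(0)|\le2d^2\max_{[0,1]}|P|$ for polynomials $P$ of degree at most $d$. By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P'(0)$ is represented by a signed measure on $[0,1]$ of total variation at most $2d^2$. Its total mass is zero.

Normalising its positive and negative parts and rescaling gives two probability measures on $[0,\bar\beta]$. Their moments of orders $2,\dots,d$ agree, and their means differ by at least $\bar\beta/d^2$.

Draw the $\beta_k$ independently from one of these measures, and let all entries of the $a_k$ be independent and uniform on $\{\pm p^{-1/2}\}$. Change the law of one $\beta_k$ at a time. By (S10) and Lemma A2 with $\sigma=\sigma'=0$, the squared $L^2$ distance at each step is at most
$$
\sum_{i>d}2\zeta_0^{-i}\bar\beta^{2i}\le4^{-d}.
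$$
The unmatched first moment contributes nothing, because $\mathcal G$ has no linear term. The two marginal distributions of the data are thus within $q2^{-d-1}\le1/8$ in total variation.

Every $\psi_j$ equals $1-p^{-1}\sum_k\beta_k$. Its two prior means differ by at least $h=q\bar\beta/(pd^2)$. By Chebyshev's inequality, it lies within $h/4$ of its mean except with probability at most $4d^4/q$. Since $\psi_j\le1$, the two resulting ranges for $\log\psi_j$ are at least $h/2$ apart.

For each $j$, the probabilities of an error of at least $h/4$ under the two priors therefore sum to at least $7/8-8d^4/q$. As $q\ge\sqrt p$, this is at least $1/2$ once $p$ exceeds an absolute constant. Because $\sqrt n\,h=\sqrt{c_0}\,\tau/(2d^2)$, we obtain $m_n(\check\psi;c\tau/\log^2p)\ge1/4$. For bounded $p$, the first bound suffices. ∎

**Proof of Theorem 6.2.** Necessity follows from Theorem 6.1. For sufficiency, use the clipping estimator when $n\le p^2$ and the ML estimator when $n>p^2$. If $q=O(\sqrt p)$, condition N2(a) holds along the first subsequence and N2(b) along the second. Theorem 5.3 gives both claims. ∎

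## S5 Proper solutions

**Proof of Theorem 7.1.** By equivariance, assume that $\Psi=I$. Let $t$ lie in the cube $\max_j|t_j|\le\rho/2$, and put
$$
D=\operatorname{diag}(e^{t_j}),\qquad T=D^{1/2}SD^{1/2},\qquad T_0=D^{1/2}\Sigma D^{1/2},\qquad Z=g(T).
$$
By P2, $e^{-\eta\rho}T_0\preceq T\preceq e^{\eta\rho}T_0$. With $y$ and $G$ as in Section S2, it follows that $\|y(T)-y(T_0)\|\le\eta\rho$.

Suppose that $t_j=s=\pm\rho/2$, and let $u$ be the projection of $e_j$ onto $\ker(\Lambda^\top D^{1/2})$. Then $\|u-e_j\|^2\le e^\rho h_j\le C\eta^2$ and $T_0u=Du$. Hence
$$
\|(T_0-e^sI)u\|=\|(D-e^sI)(u-e_j)\|\le C\eta\rho .
$$
For a symmetric matrix $X$, a scalar $x$ and a Lipschitz function $f$,
$$
\|\{f(X)-f(x)I\}u\|\le\operatorname{Lip}(f)\,\|(X-xI)u\| .
$$
Apply this with $y$, pass from $y(T_0)$ to $y(T)$, and apply it again with $G$. This gives $\|(Z-e^sI)u\|\le C\eta\rho$. As $\|Z-e^sI\|\le C\rho$, we conclude that $|Z_{jj}-e^s|\le C\eta\rho$.

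Since $|e^s-1|\ge\rho/3$, the derivative $\partial F_S/\partial t_j=Z_{jj}-1$ has the sign of $s$ when $\eta$ is small. So the minimum of $F_S$ over the cube is attained in its interior, and is global by convexity. The set of global minimisers is convex and avoids the boundary of the cube, so all of them lie inside.

At a minimiser, the ordered log-eigenvalues of $T$ are within $\rho/2+\eta\rho<\rho$ of those of $I+\Lambda\Lambda^\top$. None is below $-\rho$, and at most $\operatorname{rank}\Lambda$ exceed $\rho$. Each eigenvalue of $\Lambda^\top\Lambda$ above $e^{2\rho}-1$ produces one that exceeds $\rho$. The claims follow from (6). ∎
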